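# Generic noise makes every high-dimensional binary source obey Zipf's law around its typical ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zipf's law in high-dimensional data is usually attributed to criticality or to latent variables. Here we prove that, around the ranks of typical observations, it needs neither. Take any distribution on $n$ binary variables, and observe it through independent noise of small fixed strength, with noise parameters drawn once at random. Then multiplying the rank of a random observation by $\lambda$ divides its frequency by $\lambda$, with vanishing mean relative error, whenever $|\log\lambda|=o(\sqrt n)$. No assumption is made about the dependence among the variables. Latent variables set the range of the law. Suppose that one latent coordinate has a density of bounded variation, acts smoothly, and moves the mean log probability at a rate of order $n$. Then the same conclusion holds for $|\log\lambda|=o(n)$, whatever the other latent variables are. Both ranges are optimal. For fixed noise parameters we prove versions that hold up to a constant factor, for data that is far from uniform and for neural populations whose firing probabilities are below one half and rise together.

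## 1 Introduction

Word counts [1], antibody repertoires [2] and patterns of neural activity [3, 4] have little in common, yet all of them approximately follow Zipf's law,

$$\text{Frequency}\times\text{Rank}\approx\text{constant}. \tag{1}$$

For high-dimensional data there are two main explanations. One is that the system sits at a critical point [3, 5]. The other, due to Schwab, Nemenman and Mehta [6], is that it is driven by unobserved variables. Their derivation uses a saddle-point approximation in an exponential family with a few fluctuating parameters.

Aitchison, Corradi and Latham [7] argued that the second explanation reaches much further. They showed that the left side of Eq. (1) equals a smoothed distribution over energy (negative log probability), and that latent variables, even high-dimensional ones, can make this distribution broad. One step of their argument remained heuristic. Zipf's law requires the distribution over energy to vary slowly, and a broad distribution need not do so. They excluded holes by assumption, and they measured errors on a scale at which factors of $e^{o(n)}$ are invisible.

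This step is the difficult one. For a general model the energy is the logarithm of a sum of exponentially many terms. It need not obey a law of large numbers or a central limit theorem, and there may be no saddle point to expand around.

Here we show that, for binary data, independent noise supplies the missing regularity. We prove that every source, seen through generic weak noise, obeys an asymptotically exact Zipf's law over $o(\sqrt n)$ units of log rank around a typical observation. We then prove that a single smooth latent coordinate that moves the mean energy extends the range to $o(n)$. The remaining latent variables are unrestricted, so they can encode arbitrary interactions, and no assumption about holes is needed. Finally, we show that $\sqrt n$ is the dividing line. If the law holds over a much wider range, the latent variables must explain nearly all of the energy variance.

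## 2 Results

We first say what it means for Zipf's law to hold at a typical observation. We then treat noise alone, and then noise together with latent variables. All proofs are in Methods.

### 2.1 Zipf's law is a symmetry of the distribution over energy

Let $P$ be a distribution on $\{0,1\}^n$, with $n\ge3$. For $y>0$, let $f(y)$ be its $\lceil y\rceil$-th largest probability, with $f(y)=0$ for $y>2^n$. Then $f$ is a probability density. A draw $Y$ from $f$ is, after rounding up, the rank of a random observation.

Zipf's law says that $\lambda f(\lambda Y)=f(Y)$. We measure its failure by the mean relative error,

$$\Delta(\lambda)=\mathbb E\left|\frac{\lambda f(\lambda Y)}{f(Y)}-1\right|,\qquad \Delta_W=\sup_{|\log\lambda|\le W}\Delta(\lambda). \tag{2}$$

If $\Delta_W$ is small, then for most observations Eq. (1) is accurate at most log ranks within $W$ of the observed one. This is a demanding criterion. For example, the uniform distribution on any set has $\Delta(2)=1$.

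Following [7], define the energy, the rank at energy $u$, and the smoothed distribution over energy by

$$\mathcal E(x)=-\log P(x),\qquad r(u)=\#\{x:\mathcal E(x)\le u\},\qquad P_S(u)=e^{-u}r(u).$$

The function $P_S$ is the density of $\mathcal E(x)+\xi$, where $x\sim P$ and $\xi$ is an independent exponential variable of mean 1. As we show in Sec. M2,

$$\Delta(e^s)=\int|P_S(u+s)-P_S(u)|\,du. \tag{3}$$

So Zipf's law holds precisely when the distribution over energy is nearly invariant under translation.

### 2.2 Noise alone leads to Zipf's law

We say that $P$ has *noise floor* $\epsilon>0$ if

$$P(x)=\int dP(z)\prod_{i=1}^n p_i(z)^{x_i}\big(1-p_i(z)\big)^{1-x_i},\qquad \epsilon\le p_i(z)\le1-\epsilon. \tag{4}$$

The variable $z$ can take values in any space and have any distribution. Conditional independence is therefore a much weaker restriction than it appears. Taking $z\in\{0,1\}^n$ gives an arbitrary distribution whose elements are misread independently with probability $\epsilon$.

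Our first result holds for every such model and covers every rank in a window, at the cost of a constant factor.

**Theorem 1.** *Let $P$ have noise floor $\epsilon$. Fix $\delta>0$, and let $\beta=\Pr\big(P(x)<e^{2\delta n}2^{-n}\big)$. There is a constant $C=C(\epsilon,\delta)$ such that, for every $W\ge\log n$, with probability at least $1-\beta-CW/\sqrt n$,*

$$\frac1C\le\frac{\lambda f(\lambda Y)}{f(Y)}\le C\qquad\text{for all }\lambda\in[e^{-W},e^W]. \tag{5}$$

The term $\beta$ removes nearly uniform data, whose Zipf plot can be flat. If all $p_i\le\frac12-\epsilon$, it is exponentially small for a suitable $\delta$ (Sec. M3).

The constant in Eq. (5) cannot be made to approach 1. For independent, identically biased elements, the energies lie on a lattice and the Zipf plot is a staircase, as it is for Li's random words [8]. Both obstructions, flatness and steps, disappear when the noise differs slightly from one element to another.

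To state this, define a *source* to be a model of the form (4) with probabilities $m_i(z)\in[0,1]$ and no noise floor. Every distribution on $\{0,1\}^n$ is a source, with $m_i(z)=z_i$. Fix $\tau\in(0,\frac12]$, as small as desired. The *generic channel of strength $\tau$* turns the source into the model

$$p_i(z)=e^{-t}m_i(z)+(1-e^{-t})\pi_i, \tag{6}$$

where $t$ is uniform on $[\tau,2\tau]$, each $\pi_i$ is uniform on $[\frac14,\frac34]$, and all are independent. In words, element $i$ is occasionally replaced by a coin toss with bias $\pi_i$.

The parameters $t$ and $\pi_i$ are not latent variables. They are drawn once and then held fixed, and $P$, $f$ and $\Delta$ are computed for their fixed values. We write $\langle\cdot\rangle$ for the average over this draw.

**Theorem 2.** *For each $\tau$ there are a constant $C$ and a sequence $\eta_n\to0$ such that, for every source on $\{0,1\}^n$ observed through the generic channel of strength $\tau$, and every $W\ge0$,*

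$$\langle\Delta_W\rangle\le\frac{CW}{\sqrt n}+\eta_n. \tag{7}$$

Neither $C$ nor $\eta_n$ depends on the source. It may be a single fixed pattern, an Ising model at a phase transition, a spin glass, or an error-correcting code.

The mechanism is conservation of probability. Imagine adding a little more noise. Probability then flows from frequent patterns to rare ones. In high dimensions the boundary of a small set is comparable to $n$ times its volume, so the flux out of the $r$ most frequent patterns is comparable to $n\times\text{Rank}\times\text{Frequency}$. Because the data is already noisy, extra noise changes its distribution only slowly, and so the flux is nearly the same across nearby levels. This gives Eq. (1) up to a constant factor. To obtain the exact law, we show that the speed at which an observation moves in energy is also nearly conserved.

### 2.3 Latent variables set the range

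We say that a source has a *smooth latent coordinate* with constant $K$ if $z=(\theta,w)$, with $\theta$ real, and for every $w$:

- $\theta$ has a conditional density $\rho(\theta|w)$ whose total variation on $\mathbb R$ is at most $K$;
- on an interval containing the support of this density, each $m_i(\cdot,w)$ is twice continuously differentiable, with $|\partial_\theta m_i|\le1$ and $|\partial_\theta^2m_i|\le1$.

Any unimodal density of height at most $K/2$ qualifies. Other bounds on the derivatives can be absorbed by rescaling $\theta$. Nothing is assumed about $w$, which may be discrete and may have more dimensions than the data.

Let $\bar{\mathcal E}(z)=\mathbb E[\mathcal E(x)|z]$ be the mean energy of the observed data.

**Theorem 3.** *For each $\tau$, $K$ and $\kappa>0$ there are a constant $C$ and a sequence $\eta_n\to0$ with the following property. If a source has a smooth latent coordinate with constant $K$, and is observed through the generic channel of strength $\tau$, then for every $W\ge0$,*

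$$\langle\Delta_W\rangle\le\frac{CW}{n}+2\Big\langle\Pr\big(|\partial_\theta\bar{\mathcal E}(z)|<\kappa n\big)\Big\rangle+\eta_n. \tag{8}$$

Suppose that $\theta$ moves the mean energy at a rate of order $n$, so that the middle term vanishes. Then the law is asymptotically exact for $W=o(n)$, and any fixed accuracy is reached over a range proportional to $n$. This proves, for smooth coordinates and generic noise, the principle proposed in Sec. M7 of [7].

Neither range can be improved. Recall the proportion of explained energy variance, $\mathrm{PEEV}=\operatorname{Var}[\bar{\mathcal E}]/\operatorname{Var}[\mathcal E]$ [7], and put $\Lambda=\log\frac{1-\epsilon}{\epsilon}$.

**Proposition 4.** *Suppose that $P$ has noise floor $\epsilon$, and that $\Delta_W\le1$ for some $W\ge6$. Then*

$$\mathrm{PEEV}\ge1-\frac{8\Lambda^2n}{W^2}\qquad\text{and}\qquad W\le3n\log(1/\epsilon).$$

Independent elements have $\mathrm{PEEV}=0$, which forces $W\le3\Lambda\sqrt n$. So the scale $\sqrt n$ in Theorem 2 is optimal, and by the second inequality so is the scale $n$ in Theorem 3.

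#### 2.3.1 Neural data

Let $x_i$ indicate whether neuron $i$ spikes in a time bin. Aitchison *et al.* predicted Zipf's law for populations whose firing rates are low and move together. For such populations the condition on the mean energy can be verified.

**Theorem 5.** *Suppose that a source has a smooth latent coordinate with constant $K$, and that $\epsilon\le m_i(z)\le\frac12-\epsilon$ and $\partial_\theta m_i(z)\ge\kappa>0$ for all $i$ and $z$.*

*(a) With no added noise ($p_i=m_i$), there is a constant $C=C(\epsilon,K,\kappa)$ such that, for every $W\ge\log n$, Eq. (5) holds with probability at least $1-CW/n$.*

*(b) Through the generic channel of strength $\tau\le\epsilon/2$, we have $\langle\Delta_W\rangle\le CW/n+\eta_n$, where $C$ and $\eta_n\to0$ depend only on $\epsilon,K,\kappa,\tau$.*

At fixed $\theta$ the neurons may be strongly correlated through $w$, and their sensitivity to $\theta$ may also depend on $w$.

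### 2.4 Relationship to earlier work

In thermodynamics, entropy and energy have equal slopes at the typical energy, which suggests a local Zipf exponent of $-1$. That reasoning presupposes a smooth density of states. Theorems 1 and 2 prove the required smoothness and find its scale. The works [3, 6, 7] reserve the name Zipf's law for a range of order $n$, which is the regime of Theorems 3 and 5. Later studies of latent variables and criticality [9, 10] analyze particular families of models.

The closest results for arbitrary noisy distributions concern Talagrand's convolution conjecture [11]. In our notation it states that $P_S(u)\le C/\sqrt{n\log2-u}$ for $u<n\log2$. Following Gaussian work of Eldan and Lee [12], it was proved up to an iterated logarithm by Chen [13], and in full by Lu, Guo and Fang [14]; see also [15, 16]. These results bound Rank $\times$ Frequency from above, and so they leave room for holes and oscillations. We prove that this product is locally constant. Their bounds are dimension free and ours are not, so neither result contains the other.

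Distances like those in Eq. (3) are used to characterize embezzling states in quantum information, whose spectra behave like $1/\text{rank}$ [17, 18]. Spreading in log rank has recently been shown there for particular random states [19].

Several of our tools have precedents. The flux bound in Sec. M3 is related to the time-averaged estimates of [11, 13]. Lemma 6 is an approximate, discrete form of the semi-log-convexity used in [12]. Lemma 7 adapts identities for the derivative of the minimum mean square error [20], and Montanari's idea of decorrelating a posterior by a generic perturbation [21]. Röllin and Ross [22] used reversible chains to prove smoothness of a distribution, as we do in Sec. M7.

## 3 Discussion

We have separated two questions about Zipf's law in high-dimensional binary data. The first is why frequency is inversely proportional to rank. Around typical ranks this follows from generic independent noise, for every source. The second is how far the relationship extends. Noise guarantees a range of order $\sqrt n$ in log rank, and a smooth latent coordinate that moves the mean energy raises it to order $n$.

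This affects what can be inferred from a Zipf plot. A slope of $-1$ near the typical rank, however precise, does not distinguish a critical system from independent elements. The informative quantity is the width of the straight portion relative to $\sqrt n$.

Our results have limits. They concern the underlying distribution, whose typical ranks can be far beyond those resolved in a finite sample. The noise strength is fixed as $n$ grows, and we have not optimized the constants or given a rate for $\eta_n$. We also do not know whether there is a dimension-free version, in which $\log(2^nP(x))$ replaces $n$, as it does in Talagrand's inequality.

# Methods

## M1 Notation, and two ways of moving probability

Constants $C$ and $c$ depend only on the fixed parameters $\epsilon,\delta,\tau,K,\kappa$, and may change from line to line. We write $\|\cdot\|$ for the supremum norm. The expectation $\mathbb E$ is over $(z,x)$, with the channel fixed. The output of the generic channel has noise floor $(1-e^{-\tau})/4$.

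Let $x^i$ be $x$ with element $i$ flipped, let $x_{-i}$ denote the other elements, and put $\nabla_ig(x)=g(x^i)-g(x)$. Define

$$q_i=\Pr(x_i=1|x_{-i})=\mathbb E[p_i(z)|x_{-i}],\qquad \ell_i=\nabla_i\mathcal E=(2x_i-1)\log\frac{q_i}{1-q_i}.$$

Then $\epsilon\le q_i\le1-\epsilon$ and $|\ell_i|\le\Lambda$. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected one-variable variances [23]. As in [7], it gives

$$\operatorname{Var}[\mathcal E|z]\le\Lambda^2n/4. \tag{9}$$

We use two operators $\mathcal A$, each of which satisfies a bound

$$|\mathbb E\,\mathcal Ag|\le V\|g\|. \tag{10}$$

**The noise operator** is $\mathcal Ag=\sum_ic_i\nabla_ig$ with $c_i=1$. Let $a_i=P(1-x_i|z)/P(x_i|z)$. Then $\mathbb E[\mathcal Ag|z]=\mathbb E[g\sum_i(a_i-1)|z]$. Given $z$, the $a_i$ are independent, have mean 1 and lie in $[0,1/\epsilon]$, so their variances are at most $1/\epsilon$. By Cauchy–Schwarz, Eq. (10) holds with $V=\sqrt{n/\epsilon}$.

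**The latent operator** is defined when there is a smooth latent coordinate. It is

$$\mathcal Ag=\partial_\theta g+\sum_ic_i\nabla_ig,\qquad c_i=(1-2x_i)\,\partial_\theta p_i(z).$$

It acts on bounded functions $g(z,x)$ with a bounded, continuous $\theta$ derivative. Differentiating the product in Eq. (4) gives Russo's formula,

$$\mathbb E[\mathcal Ag|z]=\partial_\theta\mathbb E[g|z]. \tag{11}$$

Integrating by parts against $\rho(\cdot|w)$ gives Eq. (10) with $V=K$. Note that $|c_i|\le1$ and $|\partial_\theta c_i|\le1$.

## M2 Ranks and energies

By definition,

$$f(y)\ge e^{-u}\iff y\le r(u). \tag{12}$$

We have $\Delta(\lambda)=\int|\lambda f(\lambda y)-f(y)|\,dy$, which is the area between two decreasing graphs. For $\lambda=e^s$, their horizontal sections at height $e^{-u}$ have lengths $e^{-s}r(u+s)$ and $r(u)$. The area is therefore $\int|e^{-s}r(u+s)-r(u)|e^{-u}du$, which proves Eq. (3).

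We will also need a coupling. Choose a point $(Y,e^{-U})$ uniformly under the graph of $f$. Then $Y$ has density $f$, and $U=\mathcal E+\xi$ has density $P_S$. Given $U$, the rank $Y$ is uniform on $(0,r(U)]$. Hence

$$\log Y=U+\log P_S(U)-\xi', \tag{13}$$

where $\xi'$ is exponential with mean 1.

**Proof of Proposition 4.** Let $v=\operatorname{Var}[U]=\operatorname{Var}[\mathcal E]+1$. By Chebyshev's inequality, the open interval of length $W$ centered at $\mathbb EU$ has mass at least $1-4v/W^2$ under $P_S$, and at most $4v/W^2$ under $P_S(\cdot+W)$. So Eq. (3) gives $\Delta(e^W)\ge2-16v/W^2$.

If $\Delta_W\le1$ and $W\ge6$, it follows that $\operatorname{Var}[\mathcal E]\ge W^2/16-1\ge W^2/32$. The first claim follows from Eq. (9) and the law of total variance. The second follows because $0\le\mathcal E\le n\log(1/\epsilon)$, so that $\operatorname{Var}[\mathcal E]\le\frac14n^2\log^2(1/\epsilon)$. ∎

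## M3 The flux through an energy level

Here we prove Theorems 1 and 5(a). We use the noise operator for the first and the latent operator for the second. Define

$$F(u)=\mathbb E\,\mathcal A\mathbf 1\{\mathcal E>u\},\qquad u_*=(\log2-\delta)n.$$

We claim that:

1. the total variation of $F$ is at most $V$;
2. $F(u)\le C_1nP_S(u)$ for all $u$;
3. $\sup_{[u,u+1]}F\ge c_1nP_S(u)$ whenever $u+1\le u_*$.

For the first claim, take $u_0<\dots<u_k$. Then $\sum_j|F(u_j)-F(u_{j-1})|=\mathbb E\mathcal Ag$, where $g=\sum_j\pm\mathbf 1\{u_{j-1}<\mathcal E\le u_j\}$ with suitable signs. Now apply Eq. (10).

**The noise flux.** Let $\partial_u$ be the set of edges $(x,x')$ of the cube with $\mathcal E(x)\le u<\mathcal E(x')$. For the noise operator, $F$ equals

$$F_0(u)=\sum_{\partial_u}\big(P(x)-P(x')\big).$$

There are at most $nr(u)$ such edges, and both ends have probability at most $e^{\Lambda-u}$. This proves the second claim.

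For the third we use Gross's logarithmic Sobolev inequality [24]. It states that for $g:\{0,1\}^n\to\mathbb R$ with $\sum_xg^2=1$,

$$\sum_{\text{edges}}\big(g(x)-g(x')\big)^2\ge\sum_xg^2\log(2^ng^2).$$

The right side is at least $\log(2^n/|\operatorname{supp}g|)$. We apply this, after normalization, to

$$g(x)=\int_u^{u+1}e^{-v}\mathbf 1\{\mathcal E(x)\le v\}\,dv.$$

Its support has size at most $r(u+1)\le e^{u+1}\le2^ne^{-\delta n}$. Also $\sum g^2\ge(1-1/e)^2e^{-2u}r(u)\ge\frac13e^{-u}P_S(u)$.

Orient each edge so that $P(x)\ge P(x')$. Then $0\le g(x)-g(x')\le P(x)-P(x')$, and so

$$\frac{\delta n}{3}e^{-u}P_S(u)\le\sum_{\text{edges}}\big(P(x)-P(x')\big)\big(g(x)-g(x')\big)=\int_u^{u+1}e^{-v}F_0(v)\,dv.$$

This proves the third claim.

**The latent flux.** In Theorem 5(a) all $q_i<\frac12$, so turning on an element raises the energy. Therefore

$$F(u)=\sum_i\mathbb E\big[\partial_\theta p_i(z)\,\mathbf 1\{\text{the edge joining }x\text{ and }x^i\text{ is in }\partial_u\}\big].$$

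This lies between $\kappa$ and 1 times $\sum_{\partial_u}(P(x)+P(x'))$. The second claim follows as before, and the third follows from $F\ge\kappa F_0$.

**From flux to ranks.** Put $C_2=3C_1/c_1$. We may assume that $\log(2C_2)\le W\le\delta n/5$, since otherwise both theorems are vacuous once $C$ is large.

Let $T(u)$ be the total variation of $F$ on $I(u)=[u-3W,u+3W+1]$. By the first claim, $\int T(u)\,du\le(6W+1)V$. Call $u$ *good* if $T(u)\le\frac12c_1nP_S(u)$ and $u+3W+1\le u_*$. Since $U$ has density $P_S$,

$$\Pr(U\text{ is not good})\le\frac{2(6W+1)V}{c_1n}+\beta+\Pr(\xi>W).$$

Suppose that $U$ is good, and let $F_*=\sup_{[U,U+1]}F$. By the third claim $T(U)\le F_*/2$, so $F_*/2\le F\le3F_*/2$ on $I(U)$. With $a=F_*/(2C_1n)$, the second and third claims now give

$$a\le P_S(u)\le C_2a\qquad\text{for }|u-U|\le3W.$$

Suppose also that $\xi'\le W$, and let $y=\lambda Y$ with $|\log\lambda|\le W$. By Eq. (13), both $u_1=\log(y/a)$ and $u_2=u_1-\log(2C_2)$ lie within $3W$ of $U$. Hence $r(u_1)\ge y$ and $r(u_2)\le y/2$. Equation (12) then gives $a\le yf(y)<2C_2a$. This includes the case $y=Y$, so Eq. (5) holds.

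Since $e^{-W}\le1/n$, the total failure probability is at most $\beta+CW(1+V)/n$. This proves Theorem 1.

For Theorem 5(a) it remains to bound $\beta$. If all $p_i\le\frac12-\epsilon$, Hoeffding's inequality shows that $\sum_ix_i\le(1-\epsilon)n/2$ except with probability $e^{-\epsilon^2n/2}$. It also shows that there are at most $2^ne^{-\epsilon^2n/2}$ such patterns. Taking $\delta=\epsilon^2/8$ gives $\beta\le2e^{-\epsilon^2n/4}$. ∎

## M4 Second differences of the energy

For $i\ne j$, put $H_{ij}=\nabla_i\ell_j$, and let $Q=\sum_{i\ne j}H_{ij}^2$. From the formula for $\ell_j$,

$$|\nabla_iq_j|\le|H_{ij}|\le C|\nabla_iq_j|. \tag{14}$$

**Lemma 6.** *For every $x$ and every vector $(c_i)\in[-1,1]^n$, we have $\sum_{i\ne j}c_ic_jH_{ij}\le C(n+Q)$.*

*Proof.* With $a_i$ as in Sec. M1, Bayes' theorem gives $P(x^i)/P(x)=\mathbb E[a_i|x]$. Flipping both $i$ and $j$ multiplies the probability by $\mathbb E[a_ia_j|x]$.

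Let $\Sigma$ be the covariance matrix, given $x$, of the bounded variables $a_i/\mathbb E[a_i|x]$. Then $\Sigma_{ij}=e^{-H_{ij}}-1$ for $i\ne j$. Since $|H_{ij}|\le2\Lambda$, this implies $|H_{ij}+\Sigma_{ij}|\le CH_{ij}^2$. Finally, $\Sigma$ is positive semidefinite, so

$$-\sum_{i\ne j}c_ic_j\Sigma_{ij}\le\sum_ic_i^2\Sigma_{ii}\le Cn.$$

∎

**Lemma 7.** *Every model with a noise floor has $\mathbb EQ\le Cn^{3/2}$. For the generic channel, $\langle\mathbb EQ\rangle\le Cn$.*

*Proof.* Let $\Phi=\sum_j(x_j-q_j)^2$, which lies in $[0,n]$. For $i\ne j$,

$$\nabla_i(x_j-q_j)^2=(\nabla_iq_j)^2-2(x_j-q_j)\nabla_iq_j.$$

The residual $x_j-q_j$ is orthogonal to every function of $x_{-j}$. The terms with $i=j$ are each at least $-1$. So for any functions $b_i:\{0,1\}\to[\frac14,1]$, Eq. (14) gives

$$\mathbb E\sum_ib_i(x_i)\nabla_i\Phi\ge c\,\mathbb EQ-n. \tag{15}$$

For $b_i=1$, the left side is at most $n\sqrt{n/\epsilon}$ by Eq. (10). This proves the first bound.

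For the second, fix the $\pi_i$ and take $b_i(0)=\pi_i$ and $b_i(1)=1-\pi_i$. By Eq. (6), $\partial_tp_i=b_i(0)(1-p_i)-b_i(1)p_i$. Hence

$$\frac{d}{dt}\mathbb E\Phi=\mathbb E\sum_ib_i(x_i)\nabla_i\Phi-2\sum_j\mathbb E\big[(x_j-q_j)\partial_tq_j\big].$$

The last sum vanishes by the same orthogonality. Integrating Eq. (15) over $t\in[\tau,2\tau]$ gives $c\int_\tau^{2\tau}\mathbb EQ\,dt\le(1+\tau)n$. ∎

## M5 The distribution over energy is smooth on coarse scales

In this section $\mathcal A$ is either operator. Define the speed of the energy, and an error scale, by

$$\gamma=\frac{\mathcal A\mathcal E}{n}=\frac1n\sum_jc_j\ell_j,\qquad B=1+V+\frac{\mathbb EQ}{n}.$$

Call a function $h(z,x)$ *slow* if

$$\|h\|\le C,\qquad\mathbb E|\mathcal Ah|\le CB,\qquad\mathbb E\sum_i(\nabla_ih)^2\le CB.$$

The next lemma is the central step. The acceleration of the energy is bounded on one side and has a small mean, so it must be small in absolute value.

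**Lemma 8.** *The speed $\gamma$ is slow. So is $\chi(\gamma)$, for any fixed smooth function $\chi$.*

*Proof.* We have $|\gamma|\le\Lambda$, and $n\nabla_i\gamma$ differs from $\sum_{j\ne i}c_jH_{ij}$ by at most $2\Lambda$. By Cauchy–Schwarz,

$$\sum_i(\nabla_i\gamma)^2\le\frac{2Q+8\Lambda^2}{n}.$$

For the latent operator we also have $|\partial_\theta\gamma|\le\Lambda$. So for either operator, Lemma 6 gives $\mathcal A\gamma\le C(1+Q/n)$ pointwise. By Eq. (10), $|\mathbb E\mathcal A\gamma|\le\Lambda V$. Therefore

$$\mathbb E|\mathcal A\gamma|=2\,\mathbb E\max(\mathcal A\gamma,0)-\mathbb E\mathcal A\gamma\le CB.$$

For $\chi(\gamma)$, Taylor's theorem gives $|\nabla_i\chi(\gamma)|\le C|\nabla_i\gamma|$ and $|\mathcal A\chi(\gamma)|\le C|\mathcal A\gamma|+C\sum_i(\nabla_i\gamma)^2$. ∎

**Lemma 9.** *Let $h$ be slow, and let $J(z,x)$ satisfy $|\nabla_iJ|\le\Lambda$ for all $i$. For every bounded smooth $\psi$,*

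$$\left|\mathbb E\Big[\psi'(J)\,h\,\frac{\mathcal AJ}{n}\Big]\right|\le C\left(\frac Bn\|\psi\|+\sqrt{\frac Bn}\,\|\psi'\|+\|\psi''\|\right).$$

*Proof.* The product rule reads

$$\mathcal A\big(\psi(J)h\big)=h\,\mathcal A\psi(J)+\psi(J)\,\mathcal Ah+\sum_ic_i\,\nabla_i\psi(J)\,\nabla_ih.$$

The left side has mean at most $CV\|\psi\|$ in absolute value, by Eq. (10). The second term on the right has mean absolute value at most $CB\|\psi\|$. By Cauchy–Schwarz, the third has mean absolute value at most $C\|\psi'\|\sqrt{nB}$. By Taylor's theorem, $\mathcal A\psi(J)$ differs from $\psi'(J)\mathcal AJ$ by at most $n\Lambda^2\|\psi''\|/2$. Dividing by $n$ gives the claim. ∎

Let $\mu$ be the law of $\mathcal E$. Let $k_0$ be the exponential density with mean 1, so that $P_S=\mu*k_0$. For $\sigma>0$, let $k_\sigma$ be the centered Gaussian density with standard deviation $\sigma$.

**Lemma 10.** *For each $\kappa>0$ there is a constant $C$ such that, for all $W\ge0$ and $\sigma>0$,*

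$$\Delta_W\le C\left(\frac{BW}{n}+\sqrt{\frac Bn}+\frac1\sigma\right)+2\Pr(|\gamma|<\kappa)+2\|\mu*(k_0-k_\sigma)\|_1. \tag{16}$$

*Proof.* Let $|s|\le W$. Replacing $P_S$ by $\mu*k_\sigma$ in Eq. (3) costs at most the last term. What remains is

$$\sup_{\|\phi\|\le1}\mathbb E\big[(\phi*k_\sigma)(\mathcal E)-(\phi*k_\sigma)(\mathcal E-s)\big].$$

This expectation equals $\mathbb E\psi'(\mathcal E)$, where $\psi(u)=\int_{u-s}^u\phi*k_\sigma$. We have $\|\psi\|\le W$, $\|\psi'\|\le2$ and $\|\psi''\|\le2/\sigma$.

Choose a smooth $\chi$ such that $0\le v\chi(v)\le1$ for all $v$, and $v\chi(v)=1$ for $|v|\ge\kappa$. Then

$$|\mathbb E\psi'(\mathcal E)|\le\big|\mathbb E[\psi'(\mathcal E)\chi(\gamma)\gamma]\big|+2\Pr(|\gamma|<\kappa).$$

Now apply Lemma 9 with $J=\mathcal E$ and $h=\chi(\gamma)$. ∎

## M6 Generic noise rules out a lattice

For $R\ge1$, define

$$D_R(x)=\min_{1/R\le\omega\le R}\ \frac1n\sum_j\big(1-\cos\omega\ell_j(x)\big).$$

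**Lemma 11.** *There are positive constants $d_R$ and $C_R$, depending only on $R$ and $\tau$, such that every source observed through the generic channel has $\langle\Pr(D_R<d_R)\rangle\le C_Rn^{-1/4}$.*

*Proof.* Fix $t$ and $\omega$. In this proof only, expectations also average over the $\pi_i$. Let $\mathcal F_j$ be generated by the pairs $(\pi_k,x_k)$ with $k\ne j$, and let $\mathcal F_{ij}$ be generated by those with $k\ne i,j$. Put $\hat m_j=\mathbb E[m_j(z)|\mathcal F_j]$.

The variable $\pi_j$ is independent of $(z,\mathcal F_j)$, so $q_j=e^{-t}\hat m_j+(1-e^{-t})\pi_j$. Thus

$$1-\cos\omega\ell_j=G(\hat m_j,\pi_j),\qquad G(m,\pi)=1-\cos\Big(\omega\operatorname{logit}\big(e^{-t}m+(1-e^{-t})\pi\big)\Big).$$

Let $\bar G(m)$ be the average of $G(m,\pi)$ over $\pi\in[\frac14,\frac34]$. It is positive, because the argument of the cosine is strictly increasing in $\pi$. It is also continuous in $(m,t,\omega)$. By compactness, $\bar G\ge3d_R$ for some $d_R>0$. Both $G$ and $\bar G$ are $C_R$-Lipschitz in $m$.

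Let $G_j=G(\hat m_j,\pi_j)-\bar G(\hat m_j)$. Then $|G_j|\le2$ and $\mathbb E[G_j|\mathcal F_j]=0$. For $i\ne j$, define $G_j^{(i)}$ in the same way, with $\hat m_j$ replaced by $\mathbb E[m_j|\mathcal F_{ij}]$. This variable is $\mathcal F_i$-measurable, so $\mathbb E[G_iG_j^{(i)}]=0$.

Since $\pi_i$ is independent of $(z,\mathcal F_{ij})$, we have $\mathbb E[m_j|\mathcal F_{ij}]=\mathbb E[\hat m_j|\mathcal F_{ij},\pi_i]$. This is a convex combination of the values of $\hat m_j$ at $x_i=0$ and $x_i=1$. Hence, by Eq. (14),

$$|G_j-G_j^{(i)}|\le C_R|\nabla_i\hat m_j|\le C_R|H_{ij}|.$$

Using $\sum_{i\ne j}|H_{ij}|\le n\sqrt Q$ and Lemma 7,

$$\mathbb E\Big(\frac1n\sum_jG_j\Big)^2\le\frac4n+\frac{C_R\sqrt{\mathbb EQ}}{n}\le C_Rn^{-1/4}.$$

By Chebyshev's inequality, $\frac1n\sum_j(1-\cos\omega\ell_j)\ge2d_R$ except with probability $C_Rn^{-1/4}$. This average is $\Lambda$-Lipschitz in $\omega$. A union bound over a grid of spacing $d_R/\Lambda$, followed by an average over $t$, completes the proof. ∎

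## M7 The distribution over energy is smooth on fine scales

**Lemma 12.** *Fix $g\in L^1(\mathbb R)$ with $\int g=0$. For the generic channel, $\langle\|\mu*g\|_1\rangle\to0$ as $n\to\infty$, uniformly over sources.*

*Proof.* Consider the functions whose Fourier transforms are smooth and compactly supported in $\mathbb R\setminus\{0\}$. They are dense among the $L^1$ functions of integral zero. This follows from the Hahn–Banach theorem: a bounded function that annihilates all of them has Fourier transform supported at 0, so it is a bounded polynomial, and hence constant. Convolution with $\mu$ is a contraction on $L^1$. We may therefore assume that $\hat g$ is smooth and supported in $1/R\le|\omega|\le R$.

*Comparison with a random walk.* Fix the channel and draw $X_0\sim P$. At step $k$, choose an element $i_k$ uniformly, and draw $\zeta_k$ uniformly from $[0,1]$. Flip that element if $\zeta_k\le\alpha(\ell_{i_k}(X_{k-1}))$, where $\alpha(\ell)=1/(1+e^\ell)$. This is the Gibbs sampler, so every $X_k$ has law $P$.

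Define frozen increments, which use the initial energy differences at every step, and their sum:

$$S_N=\sum_{k=1}^N\ell_{i_k}(X_0)\,\mathbf 1\{\zeta_k\le\alpha(\ell_{i_k}(X_0))\}.$$

Given $X_0=x$, the summands are independent, with a common law $\nu_x$ supported in $[-\Lambda,\Lambda]$.

By stationarity and Lemma 7,

$$\mathbb E\,\frac1n\sum_j|\ell_j(X_k)-\ell_j(X_{k-1})|\le\frac1{n^2}\,\mathbb E\sum_{i,j}|\nabla_i\ell_j|\le\frac{2\Lambda+\sqrt{\mathbb EQ}}{n}\le Cn^{-1/4}.$$

The index $i_k$ is independent of the past, and $\alpha$ is Lipschitz. So the true and frozen increments at step $k$ differ by at most $Ckn^{-1/4}$ in mean absolute value. Summing gives

$$\mathbb E|\mathcal E(X_N)-\mathcal E(X_0)-S_N|\le CN^2n^{-1/4}.$$

Translating $g$ by $v$ changes it by at most $|v|\,\|g'\|_1$ in $L^1$. Since $\mathcal E(X_N)$ has law $\mu$,

$$\|\mu*g\|_1\le C\|g'\|_1N^2n^{-1/4}+\mathbb E\|g*\nu_x^{*N}\|_1. \tag{17}$$

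*The random walk smooths.* Write $\alpha_j=\alpha(\ell_j(x))$, which lies in $[\epsilon,1-\epsilon]$. Then $\hat\nu_x(\omega)=\frac1n\sum_j(1-\alpha_j+\alpha_je^{\mathrm i\omega\ell_j})$, and

$$|1-\alpha_j+\alpha_je^{\mathrm i\omega\ell_j}|^2=1-2\alpha_j(1-\alpha_j)(1-\cos\omega\ell_j).$$

So if $D_R(x)\ge d_R$, then $|\hat\nu_x|\le1-\epsilon d_R/2$ on the support of $\hat g$. Also $|\hat\nu_x'|\le\Lambda$.

By Cauchy–Schwarz and Plancherel's theorem, $\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)$. Applying this to $h=g*\nu_x^{*N}$ gives

$$\|g*\nu_x^{*N}\|_1\le C_gN(1-\epsilon d_R/2)^{N-1}.$$

For the remaining $x$, the norm is at most $\|g\|_1$. Average Eq. (17) over the channel and apply Lemma 11. Letting $n\to\infty$ and then $N\to\infty$ proves the claim. None of the bounds depends on the source. ∎

## M8 Completing the proofs

Lemma 12 applies to $g=k_0-k_\sigma$. So, after averaging Eq. (16), we may let $\sigma$ grow slowly enough with $n$ that both terms involving $\sigma$ tend to zero. For either operator, this gives

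$$\langle\Delta_W\rangle\le C\left(\frac{\langle B\rangle W}{n}+\sqrt{\frac{\langle B\rangle}{n}}\right)+2\big\langle\Pr(|\gamma|<\kappa)\big\rangle+o(1), \tag{18}$$

uniformly over sources and over $W$.

**Proof of Theorem 2.** Use the noise operator. By Sec. M1 and Lemma 7, $B\le C\sqrt n$. It remains to show that $\gamma=\frac1n\sum_i\ell_i$ is rarely small.

Let $S=\sum_i(e^{-\ell_i}-1)$. For every function $g(x)$ we have $\mathbb E[gS]=\mathbb E\mathcal Ag$, so $\mathbb E|S|\le V\le C\sqrt n$. For $|\ell|\le\Lambda$,

$$\ell+e^{-\ell}-1\ge e^{-\Lambda}\ell^2/2\ge e^{-\Lambda}(1-\cos\ell).$$

Therefore $\gamma+S/n\ge e^{-\Lambda}D_1$. Take $\kappa=e^{-\Lambda}d_1/2$. Lemma 11 and Markov's inequality give $\langle\Pr(\gamma<\kappa)\rangle\le Cn^{-1/4}$. Equation (18) now gives Eq. (7). ∎

**Proof of Theorem 3.** Use the latent operator. Now $V=K$, so Lemma 7 gives $\langle B\rangle\le C$. By Eq. (11),

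$$\bar\gamma(z):=\mathbb E[\gamma|z]=\partial_\theta\bar{\mathcal E}(z)/n.$$

We show that $\gamma$ is close to $\bar\gamma$. Again by Eq. (11), $\mathcal A\bar\gamma=\partial_\theta\bar\gamma=\mathbb E[\mathcal A\gamma|z]$. Also $\nabla_i\bar\gamma=0$. So Lemma 8 implies that $h=\gamma-\bar\gamma$ is slow.

Let $J=\mathcal E-\bar{\mathcal E}$. Then $\mathcal AJ=nh$, and $\mathbb EJ^2\le Cn$ by Eq. (9). Apply Lemma 9 with $\psi(u)=M\sin(u/M)$. Since $1\le\cos(J/M)+J^2/(2M^2)$,

$$\mathbb Eh^2\le C\left(\frac{BM}{n}+\sqrt{\frac Bn}+\frac1M+\frac n{M^2}\right).$$

Taking $M=n^{2/3}$ gives $\langle\mathbb Eh^2\rangle\le Cn^{-1/3}$. Consequently,

$$\big\langle\Pr(|\gamma|<\kappa/2)\big\rangle\le\big\langle\Pr(|\bar\gamma|<\kappa)\big\rangle+Cn^{-1/3}.$$

Equation (18), with $\kappa/2$ in place of $\kappa$, gives Eq. (8). ∎

**Proof of Theorem 5(b).** Here $\epsilon$ is the constant in the statement, and it is necessarily at most $\frac14$. Since $t\le2\tau\le\epsilon$, Eq. (6) gives

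$$p_i\le\tfrac12-\epsilon+t\big(\tfrac14+\epsilon\big)\le\tfrac12-\tfrac\epsilon2.$$

Turning on element $i$ therefore raises the energy by $\log\frac{1-q_i}{q_i}\ge2\epsilon$. Also $\partial_\theta p_i\ge e^{-t}\kappa\ge\kappa/2$. By Eq. (11), $\partial_\theta\bar{\mathcal E}\ge\epsilon\kappa n$ for every $z$. Apply Theorem 3 with $\epsilon\kappa$ in place of $\kappa$; the middle term of Eq. (8) is zero. ∎
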